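# Conditional time and space lower bounds for optimal start times with flexible traveling times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing the start times of services on a fixed route under piecewise linear time window and traveling time costs. For integer data and horizon $T$, Hashimoto, Ibaraki, Imahori and Yagiura solved it by dynamic programming with about $T$ states per customer. We show that it is equivalent, in time and space simultaneously, to weighted satisfiability on path decompositions of width $\log_2T$, up to factors $T^{o(1)}$ and polynomials in the input length. The equivalence already holds when every edge has one toll option and every customer has one weighted soft due date. Hence a pseudo-polynomial time algorithm whose space is $T^{1-\varepsilon}$ times a polynomial would give an exponential saving of space for satisfiability on path decompositions. Under a conjecture of Pilipczuk and Wrochna, pseudo-polynomial time and polynomial space cannot be achieved together, although they can for the knapsack problem. We also observe that, for $n$ customers and cost functions with a bounded number of pieces, time $O(nT)$ is attainable, and is essentially optimal under the strong exponential time hypothesis.

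*Keywords:* Dynamic programming; Soft time windows; Flexible traveling time; Space complexity; Pathwidth

## 1. Introduction

The *optimal start time problem* (OSTP) asks when a vehicle should serve each customer on a given route, if both the start times and the traveling times incur piecewise linear costs. It was introduced by Hashimoto et al. [9] as a subproblem of vehicle routing; see [17] for a survey of such timing problems. They gave a polynomial time algorithm for convex traveling time costs. For the general case they proved NP-hardness by a reduction from the knapsack problem. They also gave a dynamic programming algorithm for integer input, which takes $O(nT^2)$ time for $n$ customers and horizon $T$.

This algorithm keeps at least $T$ numbers in memory, and $T$ may be exponential in the input length. For the knapsack problem such a table is unnecessary: Lokshtanov and Nederlof [12] solved it in polynomial space and in time polynomial in the numerical values of the input. The known lower bounds for the knapsack problem concern time. In particular, Abboud et al. [1] excluded time $T^{1-\varepsilon}2^{o(n)}$, already for subset sum, under the strong exponential time hypothesis (SETH). These results leave open whether the table can be removed for OSTP.

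There is another dynamic programming algorithm whose table is believed to be necessary. Satisfiability of a formula with a path decomposition of width $k$ can be decided with about $2^k$ states per bag. Whether $2^{O(k)}$ time, up to a polynomial factor, can be combined with polynomial space is a question that goes back to Alekhnovich and Razborov [2]; see also Allender et al. [3]. Pilipczuk and Wrochna [14] showed that a negative answer follows from their conjecture on the longest common subsequence problem. We know of no algorithm with this running time even if space $2^{(1-\varepsilon)k}$ is allowed.

In this paper, we show that these two questions are the same. Our main result is a polynomial time reduction from weighted satisfiability with bags of size $k$ to OSTP with $T=2^{k+o(k)}$, up to a polynomial factor. The reduction uses the traveling time costs of the NP-hardness proof in [9], and replaces its hard deadline by soft due dates with customer-dependent weights. A simple reduction in the opposite direction shows that the two problems have the same trade-offs between time and space. The reductions are unconditional, while the resulting lower bounds are conditional.

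The reduction of [1] spends about one bit of $T$ on each *variable* of the formula. We spend about one bit on each place in a *bag*, so the same bits must be read and rewritten many times. The difficulty is that a time window inspects only the leading digits of a start time. We overcome it by making a wrong guess of the other digits expensive. The closest result we know is that of Włodarczyk [18], who reduced a pathwidth problem to subset sum in permutation groups in a study of certificate lengths. Fearnley and Jurdziński [7] proved PSPACE-hardness for automata with one bounded counter, but these automata have loops, which a route does not have. Our procedure for reading digits adapts the recursive constructions for parametric shortest paths of Carstensen [6] and Mulmuley and Shah [13] (see also [8]). It reuses an occupied register in the spirit of Ben-Or and Cleve [5].

We also determine the dependence of the running time on $n$ and $T$ under SETH, when every cost function has a bounded number of pieces. This part is a short application of [1,16], and we present it first.

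## 2. Problem

Here we formulate the two problems to be compared. A vehicle visits customers $1,2,\ldots,n$ in this order, where the last one represents the return to the depot. Each customer $h$ has a time window cost function $p_h$ and a traveling time cost function $q_h$ for the edge entering it. As in [9], these functions are non-negative, piecewise linear, lower semicontinuous and $+\infty$ on negative arguments, and their pieces are listed explicitly. Given a horizon $T\ge1$, OSTP is

$$
\begin{aligned}
&\text{minimize} && \sum_{h=1}^n p_h(s_h)+\sum_{h=1}^n q_h(s_h-s_{h-1})\\
&\text{subject to} && s_0=0,\quad s_n\le T.
\end{aligned}\tag{1}
$$

Throughout the paper, $T$ and all breakpoints, slopes and intercepts are integers. A feasible instance then has an integer optimal solution [9, Lemma 3.1]. We write $\Delta$ for the total number of pieces, $C\ge2$ for a bound on the absolute values of the slopes and intercepts, and $|I|$ for the binary input length. By binary search, computing the optimal value is equivalent, up to polynomial factors, to comparing it with a threshold.

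Let $t^+=\max\{t,0\}$. A *toll instance* is given by non-negative integers $\alpha_h,d_h,c_h,w_h$, with

$$
p_h(t)=\alpha_h(t-d_h)^+,\qquad
q_h(t)=\begin{cases}c_h,&0\le t<w_h,\\ 0,&t\ge w_h\end{cases}\tag{2}
$$

for $t\ge0$, and $T\ge\max_hd_h+\sum_hw_h$. Given a schedule, put $g_h=1$ if $s_h-s_{h-1}\ge w_h$ and $g_h=0$ otherwise. Since every $p_h$ is non-decreasing on $t\ge0$, shortening the traveling times to $w_hg_h$ does not increase the cost. The optimal value of a toll instance is therefore

$$
\min_{g\in\{0,1\}^n}\ \sum_{h=1}^n c_h(1-g_h)+\sum_{h=1}^n\alpha_h\Big(\sum_{i\le h}w_ig_i-d_h\Big)^+. \tag{3}
$$

A *path decomposition* of a 3-CNF formula is a sequence of sets of variables, called bags. Each variable occurs in a non-empty consecutive subsequence of the bags, and the variables of each clause lie in a common bag. By SAT we mean the satisfiability problem for a 3-CNF formula $\varphi$ given with a path decomposition whose bags have size at most $k$, where $k\ge2$. In the weighted problem WSAT, each variable $X$ has an integer weight $\omega(X)$. We ask for a satisfying assignment whose true variables have total weight at most a given integer $\omega_0$. We write $|\varphi|$ for the whole binary input length, and put

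$$\Omega=1+|\omega_0|+\sum_X|\omega(X)|.$$

We refer to three hypotheses.

1. *SETH.* For every $\varepsilon>0$ there is a clause size for which satisfiability with $N$ variables cannot be decided in $O(2^{(1-\varepsilon)N})$ time.
2. *The primal pathwidth SETH* [11]. For no $\varepsilon>0$ can SAT be solved in $2^{(1-\varepsilon)k}|\varphi|^{O(1)}$ time. This is implied by SETH.
3. *The conjecture of Pilipczuk and Wrochna* [14]. For no computable $f$ can the longest common subsequence problem for $m$ strings of total length $\ell$ be solved in $\ell^{f(m)}$ time and $f(m)\ell^{O(1)}$ space.

By [14], the third hypothesis implies that SAT has no algorithm with $2^{O(k)}|\varphi|^{O(1)}$ time and polynomial space. The reason is that guessing a common subsequence requires only $m$ pointers, which gives a formula with $k=O(m\log\ell)$.

## 3. Time complexity

In this section, we first reduce the running time of the dynamic programming, and then show that little further improvement is possible under SETH.

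### 3.1. Upper bound

The algorithm of [9] starts from $f_0(0)=0$ and $f_0(t)=+\infty$ for $t\ne0$, and computes

$$
f_h(t)=p_h(t)+\min_{t'\in\{0,\ldots,t\}}\{f_{h-1}(t')+q_h(t-t')\},\qquad t=0,\ldots,T. \tag{4}
$$

The following implementation is standard in lot sizing [16].

**Lemma 3.1.** *The optimal value of OSTP can be computed with $O(\Delta T)$ arithmetic operations while storing $O(T+\Delta)$ numbers.*

**Proof.** Consider a piece $\sigma t+c$ of $q_h$ whose integer points are $l,\ldots,u$. It contributes

$$\sigma t+c+\min_{t-u\le t'\le t-l}\{f_{h-1}(t')-\sigma t'\}$$

to the minimum in (4). These sliding window minima are obtained for all $t$ in $O(T)$ operations with a double-ended queue. Only $f_{h-1}$ and $f_h$ need to be kept. □

Polynomial space is also possible. As in Savitch's method [15], one tries every start time of the middle customer and recurses on both halves. However, this takes $(T+1)^{O(\log n)}|I|^{O(1)}$ time, which is not pseudo-polynomial.

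### 3.2. Lower bound

We use the Direct-OR theorem of [1]. Under SETH, for all $\gamma,\varepsilon>0$ there is a $\delta>0$ with the following property. Given $N$ subset sum instances, each with target $O(N^\gamma)$ and at most $\delta\log N$ numbers, one cannot decide in $O(N^{1+\gamma-\varepsilon})$ time whether at least one has a solution.

**Theorem 3.1.** *Assume SETH and let $\gamma,\varepsilon>0$. OSTP with $T=O(n^\gamma)$ cannot be solved in $O(n^{1+\gamma-\varepsilon})$ time, even if each $q_h$ is as in (2) and each $p_h(t)$ is either $0$ or $\min\{t,|t-T|\}$ for $t\ge0$.*

**Proof.** We may assume $\varepsilon\le\gamma$. Take $N$ subset sum instances as above, with positive targets $b_i=O(N^{\gamma'})$, where $\gamma'=\gamma-\varepsilon/2$. Delete all numbers that exceed their target. Choose an even $T=O(N^{\gamma'}\log N)$ larger than every target and than the sum of the numbers of every instance.

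Instance $i$ becomes a block of customers. The first has $w_h=T-b_i$, and the others have the numbers of the instance as their $w_h$. We set $c_h=w_h$. The last customer of each block has $p_h(t)=\min\{t,|t-T|\}$, and the others have $p_h=0$.

We have $q_h(t)\ge w_h-t$, with equality exactly for $t\in\{0,w_h\}$. Thus a schedule has cost at most $\sum_hw_h-T$ if and only if $s_n=T$, all traveling times lie in $\{0,w_h\}$, and each block ends at time $0$ or $T$. This means that one block takes time exactly $T$ and all others take time zero. That block must use $T-b_i$, so its other traveling times solve instance $i$. Conversely, a solution of instance $i$ gives such a schedule.

Since $N\le n=O(N\log N)$, we have $T=O(n^\gamma)$. The supposed algorithm would take $O(N^{1+\gamma'-\varepsilon/4})$ time, contradicting the Direct-OR theorem. □

## 4. Start times as a rewritable memory

In this section, we reduce WSAT to toll instances. In Section 4.1, we show that a toll instance can simulate a counter with quadratic costs. In Section 4.2, we let these costs depend on several guessed numbers. In Section 4.3, we use such costs to read any digit of the counter while guessing only short numbers. The reduction is assembled in Section 4.4.

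### 4.1. Counter programs

A *counter program* is a list of instructions, executed once in order, on an integer variable $x$ that is initially $0$. There are three kinds of instructions, all with integer parameters of arbitrary sign:

- $\mathrm{add}(w)$: choose $g\in\{0,1\}$ and set $x:=x+gw$;
- $\mathrm{test}(l,u)$: require $l\le x\le u$;
- $\mathrm{pay}(\theta,\eta,\zeta)$: incur the cost $\theta x^2+\eta x+\zeta$.

The program is *accepting* if some execution passes all tests and has total cost at most zero.

**Lemma 4.1.** *Consider a counter program with $m$ instructions. Let $W\ge2$ bound the absolute values of the parameters of add and test, and let $E\ge2$ bound those of pay. In polynomial time we can construct a toll instance with $n=O(m)$, $T=O(m^2W)$ and $C=(mWE)^{O(1)}$, and an integer $K$, such that the program is accepting if and only if the optimal value is at most $K$.*

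**Proof.** We transform the objective function in three stages.

*Removing the quadratic costs.* An instruction $\mathrm{add}(w)$ changes $x$ by $gw$ and $x^2$ by $g(2wx+w^2)$. Hence the total cost is an affine function of the choices plus one term $g\gamma x$ for each add. Here $x$ is the value just before that add, and $\gamma$ is $2w$ times the sum of $\theta$ over all later pay instructions. (Such a function is a half-product in the sense of [4].)

In every execution we have $|x|\le H:=mW$. For each add, let $\sigma=1$ if $\gamma\ge0$ and $\sigma=-1$ otherwise, and replace the instruction by

$$
\mathrm{add}(w+3\sigma H),\qquad \mathrm{add}(-3\sigma H),\qquad \mathrm{test}(-H,H).
$$

With choices $g$ and $g'$, the counter becomes $x+gw+3\sigma H(g-g')$. By induction along the program, the new tests are all passed exactly when $g'=g$ in every replacement. The value between the two new adds is $x'=x+g(w+3\sigma H)$, and

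$$
|\gamma|(\sigma x'-H)^+=g\gamma x+g|\gamma|(\sigma w+2H). \tag{5}
$$

Indeed, $\sigma x'-H$ is non-positive for $g=0$ and positive for $g=1$. We can therefore replace $g\gamma x$ by the left-hand side of (5) and correct the affine part.

*Removing the tests.* Let $M=(mWE)^{O(1)}$ be an integer exceeding the absolute value of the resulting objective for all choices, including those that fail a test. Replace each $\mathrm{test}(l,u)$ by the cost $M(l-x)^++M(x-u)^+$. The minimum over all choices is now at most zero if and only if the program is accepting.

Since $(l-x)^+=(x-l)^+-(x-l)$, the objective is an affine function of the choices plus terms $\alpha(x-e)^+$. In each of these, $\alpha\ge0$ and $x$ is the counter at some point of the program.

*Making the data non-negative.* For each add with a negative parameter, replace its choice $g$ by $1-g$. At every point, the counter then differs by a known constant from the sum $s$ of the preceding terms $|w|g$. Each term $\alpha(x-e)^+$ becomes $\alpha(s-d)^+$ with $|d|=O(m^2W)$. If $d<0$, the term is affine and we move it to the affine part.

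In program order, create a customer with $w_h=|w|\ge1$ and $\alpha_h=d_h=0$ for each add. Create a customer with $w_h=c_h=0$, $\alpha_h=\alpha$ and $d_h=d$ for each remaining term. Write the affine part as $b_0+\sum_hb_hg_h$, where the sum is over the add customers, and let $\beta\ge0$ be the largest $|b_h|$ in this sum. Give these customers the tolls $c_h=\beta w_h-b_h\ge0$. Finally, append a customer with $w_n=c_n=d_n=0$ and $\alpha_n=\beta$. Then

$$
\sum_hc_h(1-g_h)+\beta\sum_hw_hg_h=\sum_hc_h+\sum_hb_hg_h .
$$

Thus the objective in (3) equals our objective plus $K:=\sum_hc_h-b_0$. Taking $T=1+\max_hd_h+\sum_hw_h$ gives the stated bounds. □

### 4.2. Quadratic costs of guessed numbers

A *macro* is an instruction that does the following:

1. it guesses integers $a_1,\ldots,a_6$ with $0\le a_i<2^{b_i}$, for prescribed $b_i\ge0$;
2. it pays $F(x,a_1,\ldots,a_6)$, where $F$ is an integer polynomial of degree at most two;
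3. it sets $x:=x+\sum_i\lambda_ia_i$, for prescribed integers $\lambda_i$.

Unused guesses have $b_i=\lambda_i=0$. A *macro program* is a list of macros and tests, and acceptance is defined as before.

**Lemma 4.2.** *Consider a macro program with $m$ instructions. Let $Z\ge2$ be a power of two with $2^{b_i}\le Z$ for all guesses. Let $E\ge2$ bound the absolute values of the coefficients of all $F$. Let the integer $Y\ge1$ bound the absolute values of the test parameters, and of $x$ under all guesses when tests are ignored. In polynomial time we can construct a counter program that is accepting if and only if the macro program is. It has $O(m\log Z)$ instructions, $W=O(YZ^{42})$, and pay parameters of size $(YZE)^{O(1)}$.*

**Proof.** Consider one macro, and let $x'=x+\sum_i\lambda_ia_i$. Let $\ell_1,\ldots,\ell_{21}$ be the linear forms $a_i$ and $a_i+a_j$ $(i<j)$. Their values lie in $[0,A)$, where $A=2Z$. We temporarily write each of them twice, as digits above $x'$. Put $e_{2j-1}=e_{2j}=\ell_j$ and

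$$
L_i=(2Y+1)A^{i-1},\qquad S_t=x'+\sum_{i=1}^tL_ie_i\quad(t=0,\ldots,42).
$$

Since $S_{42}-x$ is a linear form in the guesses, one add for each bit of each guess takes the counter from $x$ to $S_{42}$.

Next, for $t=42,41,\ldots,1$, we execute $\mathrm{add}(-2^iL_t)$ for $i=0,\ldots,\log_2A-1$, followed by $\mathrm{test}(-Y,L_t-Y-1)$. These adds change $S_t$ into $S_{t-1}+L_t(e_t-e)$ for an arbitrary integer $e\in[0,A)$. The tested interval contains $S_{t-1}$ and consists of exactly $L_t$ integers, so the test is passed if and only if $e=e_t$. Hence, for every guess, exactly one continuation passes the tests, and it visits $S_{42},S_{41},\ldots,S_0=x'$.

By inserting pay instructions, we can charge any integer linear combination of $1$, the $S_t$ and the $S_t^2$. We claim that these polynomials in $x',a_1,\ldots,a_6$ span all polynomials of degree at most two over the rationals. For $S=S_{2j-2}$ and $L=L_{2j-1}$, we have $S_{2j-1}=S+L\ell_j$ and $S_{2j}=S+(A+1)L\ell_j$. Therefore

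$$
\begin{aligned}
S_{2j-1}-S&=L\ell_j,\\
S_{2j}^2-(A+1)S_{2j-1}^2+AS^2&=A(A+1)L^2\ell_j^2,\\
S_{2j-1}^2-S^2&=2LS\ell_j+L^2\ell_j^2 .
\end{aligned}
$$

The first identity gives all $a_i$. The second gives all $a_i^2$ and $(a_i+a_j)^2$, hence all $a_ia_j$. The third then gives $S\ell_j$. Since $S-x'$ is a linear form in the guesses, we obtain all $x'a_i$. Finally, $x'=S_0$ and $x'^2=S_0^2$. This proves the claim.

All denominators in this derivation divide $\Gamma=2A(A+1)L_{42}^2$, which is the same for every macro. We can thus charge exactly $\Gamma F(x'-\sum_i\lambda_ia_i,a_1,\ldots,a_6)$ with integer parameters of size $(YZE)^{O(1)}$. Multiplying all costs by $\Gamma$ preserves acceptance. The parameters of the adds and tests are $O(YA^{42})$. □

### 4.3. Reading the digits

One macro could guess the whole counter and pay $(x-a)^2$. Because of the factor $Z^{42}$, this would multiply the number of bits by a constant. To lose only $o(k)$ bits, we divide the memory into digits and guess one digit at a time. Let

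$$
D=\lceil\log_2k\rceil,\qquad b=\lceil k/D\rceil,\qquad B=2^b,
$$

let $Z$ be the least power of two with $Z\ge DB+8$, and put

$$
P_j=(32Z)^{D-j}\quad(j=0,\ldots,D),\qquad R=4^{D+1}ZP_0 .
$$

We pad a memory content $y\in\{0,1\}^k$ with zeros and cut it into $D$ numbers $u_1,\ldots,u_D$ of $b$ bits each. Its *code* is

$$
v(y)=\sum_{j=1}^Du_jP_j=\sum_{i=1}^k\pi_iy_i\in[0,P_0),
$$

where $\pi_i$ is the place value of bit $i$.

#### 4.3.1. A procedure with two variables

We first suppose that two integer variables are available: a value $r$, which is never changed, and a register $z$. For an integer $\kappa$, procedure $G_0(\kappa)$ simply pays $(r-\kappa z)^2$. For $1\le j\le D$ we define the following procedure, in which $P=P_j$ and

$$\Lambda(\xi,\xi')=(P-\kappa)\xi+P\xi'.$$

**Procedure $G_j(\kappa)$**

*Step 1:* Execute $G_{j-1}(2\kappa-2P)$.

*Step 2:* Guess $u\in\{0,\ldots,B-1\}$, pay $-2\cdot4^{j-1}\Lambda(z,z+u)^2$, and set $z:=z+u$.

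*Step 3:* Execute $G_{j-1}(2P)$ twice.

*Step 4:* Guess $u'\in\{0,\ldots,B-1\}$, pay $-2\cdot4^{j-1}\Lambda(z-u',z)^2$, and set $z:=z-u'$.

*Step 5:* Execute $G_{j-1}(2\kappa-2P)$.

We call Steps 2 and 4 the *links of level $j$*. An execution is *consistent* if, for each $i\le j$, all its links of level $i$ guess the same number $u_i$.

**Lemma 4.3.** *Let $r$ be any integer and let $|\kappa|\le P_j/2$. Consider an execution of $G_j(\kappa)$ in which $z$ starts at $z_0$ and stays in $[0,Z)$. If it is consistent, it ends with $z=z_0$ and costs*

$$
4^j\Big(r-\sum_{i=1}^ju_iP_i-\kappa z_0\Big)^2. \tag{6}
$$

*Otherwise it costs at least $4^jP_j^2/16$.*

**Proof.** We use induction on $j$. The case $j=0$ is the definition. Let $j\ge1$ and $P=P_j$. The parameters of the four recursive calls have absolute value at most $3P\le P_{j-1}/2$. Hence the lemma applies to these calls, and each has non-negative cost. Moreover, $|\Lambda|\le\frac52PZ$ in both links of level $j$, so together these links cost at least $-7\cdot4^jP^2Z^2$.

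First suppose that one of the calls is inconsistent. It costs at least $4^{j-1}(32ZP)^2/16=16\cdot4^jP^2Z^2$. The total cost is then at least $9\cdot4^jP^2Z^2$, which suffices.

Next suppose that all calls are consistent, but two of them use different vectors $(u_1,\ldots,u_{j-1})$. Their sums $\sum_{i<j}u_iP_i$ are distinct multiples of $P_{j-1}=32ZP$. Thus the two numbers that are squared in (6) differ by at least $32ZP-6ZP=26ZP$. Since $\xi^2+\xi'^2\ge(\xi-\xi')^2/2$, these two calls cost at least $4^{j-1}(26ZP)^2/2>16\cdot4^jP^2Z^2$. We conclude as before.

In the remaining case, all calls are consistent with the same vector. Put $\rho=r-\sum_{i<j}u_iP_i$. Each call restores the register, so the four calls start with $z_0$, $z_1$, $z_1$ and $z_2$, where $z_1=z_0+u$ and $z_2=z_1-u'$. We apply the identity

$$
\big(\rho-(2\kappa-2P)\xi\big)^2+(\rho-2P\xi')^2-2\Lambda(\xi,\xi')^2
=2\big(\rho-\kappa\xi-P(\xi'-\xi)\big)^2
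$$

to $(\xi,\xi')=(z_0,z_1)$ and to $(z_2,z_1)$. The total cost is

$$
2\cdot4^{j-1}\big\{(\rho-\kappa z_0-Pu)^2+(\rho-\kappa z_2-Pu')^2\big\}.
$$

If $u=u'$, then the execution is consistent, $z_2=z_0$, and this expression equals (6). If $u\ne u'$, the two numbers that are squared differ by $|(P-\kappa)(u-u')|\ge P/2$. The cost is then at least $2\cdot4^{j-1}P^2/8=4^jP^2/16$. □

#### 4.3.2. Implementation with one counter

We now store both variables in the counter. Every integer $x$ has a unique representation $x=r+Rz$ with $-R/2\le r<R/2$.

Unfolding $G_D(0)$ gives $4^D$ payments of the form $(r-\kappa z)^2$, with $|\kappa|\le P_0/2$. Every link is immediately preceded and followed by such a payment. We turn each of these payments, together with the following link if there is one, into a macro. The macro guesses $a\in[0,Z)$ and pays

$$
(x-(R+\kappa)a)^2 . \tag{7}
$$

If there is a link, the macro also guesses its number $u\in[0,B)$ and pays its cost with $a$ in place of $z$. It then adds $Ru$ to $x$ for Step 2, or $-Ru$ for Step 4.

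For $i\in\{1,\ldots,k\}$ and $t\in\{1,2,3\}$, we obtain $\mathrm{Read}(i,t)$ by modifying one of these macros. Let $j$ be the digit that contains memory bit $i$, and take the macro containing the *first* link of level $j$. In this macro, we guess $a$ as $a_1+2a_2+4a_3$ with three bits. We guess $u$ in three parts: the bit $\beta$ in the position of memory bit $i$, the bits below it, and the bits above it. We then add $(a_t-\beta)^2$ to the cost. This macro has six guesses.

**Lemma 4.4.** *For every initial integer $x$, every execution of $\mathrm{Read}(i,t)$ has non-negative cost. Suppose that initially $x=v(y)+R(\chi_1+2\chi_2+4\chi_3)$, with $y\in\{0,1\}^k$ and $\chi\in\{0,1\}^3$. Then an execution of cost zero exists if and only if $y_i=\chi_t$, and every such execution restores $x$.*

**Proof.** Only multiples of $R$ are added, so $r$ is constant during the execution.

Suppose that some macro guesses $a\ne z$. Its term (7) is then at least

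$$(R/2-P_0Z/2)^2\ge R^2/16=16^DZ^2P_0^2 .$$

For arbitrary guesses, every link has $|\Lambda|\le\frac72P_1Z<P_0$. There are $2\cdot4^{D-j}$ links of level $j$, each with coefficient $2\cdot4^{j-1}$. Hence all links together cost at least $-D4^DP_0^2$. All other terms are squares, so the total cost is positive.

Otherwise, $a=z$ in every macro. Then $z$ stays in $[0,Z)$, and (7) equals $(r-\kappa z)^2$. We have an execution of $G_D(0)$ with the additional cost $(a_t-\beta)^2$. By Lemma 4.3 the total is non-negative. It is zero exactly when the execution is consistent, $r=\sum_ju_jP_j$ and $a_t=\beta$.

Now let $x$ have the stated form. In an execution of cost zero, the $u_j$ are the digits of $v(y)$, so $\beta=y_i$. The first link of level $j$ is preceded by exactly one complete call of $G_{j-1}$, which restores the register. Thus $a_t=\chi_t$, and $y_i=\chi_t$ follows. The whole execution restores $z$, and hence $x$.

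Conversely, let $y_i=\chi_t$. Always guess the true digits and $a=z$. This is possible because $z$ is at all times its initial value plus at most one digit from each level, so that $0\le z<8+DB\le Z$. In the modified macro, $z$ has its initial value, which is less than $8$. This execution costs zero. □

### 4.4. The reduction

**Theorem 4.1.** *An instance $\varphi$ of WSAT with bags of size at most $k$ can be transformed in polynomial time into a toll instance and an integer $K$ such that $\varphi$ is a yes-instance if and only if the optimal value is at most $K$. The toll instance satisfies*

$$
T\le2^{\,k+O(k/\log k)}\,|\varphi|^{O(1)},\qquad C\le(2^k|\varphi|\,\Omega)^{O(1)} .
$$

**Proof.** We may assume $k\le|\varphi|$. Scan the bags in order. When a variable first appears, give it a memory bit $i\in\{1,\ldots,k\}$ that is not used by any other variable of that bag, and generate the block $\mathrm{Assign}(i)$ below. For each clause, generate a block Check at a bag containing its variables, after the Assign blocks of that bag. Repeating literals if necessary, we assume that each clause has three literals, stored in bits $i_1,i_2,i_3$.

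**Assign$(i)$**

*Step 1:* Guess a bit $a$ and set $x:=x+Ra$.

*Step 2:* Execute $\mathrm{Read}(i,1)$.

*Step 3:* Guess bits $a',a''$ and set $x:=x-Ra'+\pi_i(a''-a')$.

*Step 4:* Execute $\mathrm{test}(0,P_0-1)$.

**Check**

*Step 1:* Guess bits $a_1,\ldots,a_5$. Let $\tilde a_t$ be $a_t$ if the $t$th literal is positive, and $1-a_t$ otherwise. Pay $(\tilde a_1+\tilde a_2+\tilde a_3-1-a_4-a_5)^2$, and set $x:=x+R(a_1+2a_2+4a_3)$.

*Step 2:* Execute $\mathrm{Read}(i_t,t)$ for $t=1,2,3$.

*Step 3:* Guess $a\in\{0,\ldots,7\}$ and set $x:=x-Ra$.

*Step 4:* Execute $\mathrm{test}(0,P_0-1)$.

We call the costs introduced so far *penalties*. By Lemma 4.4, each Read and each other step has a non-negative integer penalty, whatever the value of $x$. Thus the total penalty is zero only if each of them has penalty zero.

Consider an execution that passes all tests with penalty zero. Initially $x=0=v(0,\ldots,0)$. Suppose that a block starts with $x=v(y)$.

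- In $\mathrm{Assign}(i)$, Lemma 4.4 forces $a=y_i$. Since $R>4P_0$, the test forces $a'=a$. The block therefore ends with the code of $y$ with bit $i$ replaced by $a''$. Both values of $a''$ can be realized with penalty zero.
- In Check, Lemma 4.4 forces $a_t=y_{i_t}$ for $t=1,2,3$. The payment in Step 1 can then be zero if and only if the clause is satisfied. The test forces the block to end with $x=v(y)$.

A memory bit is not reassigned while its variable is in the current bag. By induction, the values $a''$ chosen in the Assign blocks can be extended to an execution that passes all tests with penalty zero if and only if they satisfy the formula.

We now multiply all penalties by $\Omega$. In Step 3 of the Assign block of each variable $X$ we pay $\omega(X)a''$, and at the end we pay $-\omega_0$. An execution with a positive penalty costs at least $\Omega-\sum_X|\omega(X)|-|\omega_0|=1$. Hence the macro program is accepting if and only if $\varphi$ is a yes-instance. Lemmas 4.2 and 4.1 turn it into a toll instance.

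It remains to estimate the sizes. The program has $m=O(|\varphi|4^D)=O(|\varphi|k^2)$ instructions. We have $\log_2Z=k/D+\log_2D+O(1)=O(k/\log k)$, and

$$
\log_2P_0=D\log_2(32Z)=k+O(D\log(2D)).
$$

Consequently, $R=2^{k+O(k/\log k)}$. Each macro changes $x$ by $O(RZ)$, so we may take $Y=O(mRZ)$. The cost coefficients are at most $2^{O(k)}\Omega$. The two lemmas give

$$T=O\big((m\log Z)^2\,YZ^{42}\big)\le2^{k+O(k/\log k)}|\varphi|^{O(1)}$$

and the stated bound on $C$. All numbers have polynomial binary length, so the construction takes polynomial time. □

## 5. Space complexity

In this section, we combine Theorem 4.1 with a reduction in the opposite direction. The latter is a routine bit-by-bit encoding of the kind used in [10,14] (see Appendix A for the proof).

**Lemma 5.1.** *An OSTP instance with a threshold can be transformed in polynomial time into an equivalent WSAT instance with $k\le\log_2T+O(\log\Delta)$, whose variable weights have absolute value $O(CT)$.*

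For real $a,c\ge0$, we say that OSTP *admits the exponents $(a,c)$* if, for every $\varepsilon>0$, it has an algorithm that runs in $T^{a+\varepsilon}|I|^{O(1)}$ time and $T^{c+\varepsilon}|I|^{O(1)}$ space. We use the same term for WSAT, with $2^k$ and $|\varphi|$ in place of $T$ and $|I|$. By Lemma 3.1, OSTP admits $(1,1)$.

**Theorem 5.1.** *OSTP with integer data, its restriction to toll instances, and WSAT admit exactly the same pairs of exponents.*

**Proof.** An algorithm for OSTP solves toll instances. An algorithm for toll instances solves WSAT by Theorem 4.1, where the factor $2^{O(k/\log k)}$ is $O(2^{\varepsilon k})$ for every $\varepsilon>0$. An algorithm for WSAT solves OSTP by Lemma 5.1, where $2^k\le T\Delta^{O(1)}$. Both reductions take polynomial time, and hence polynomial space. □

The polynomial space algorithm for the knapsack problem [12] may spend time polynomial in the costs as well as in the capacity. The first two parts of the next theorem grant OSTP the same freedom, and concern *unweighted* SAT.

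**Theorem 5.2.**

(1) *Let $0<c<1$. If toll instances can be solved in $(|I|TC)^{O(1)}$ time and $T^c|I|^{O(1)}$ space, then SAT can be solved in $2^{O(k)}|\varphi|^{O(1)}$ time and $2^{ck+o(k)}|\varphi|^{O(1)}$ space.*

(2) *OSTP with integer data can be solved in $(|I|TC)^{O(1)}$ time and polynomial space if and only if SAT can be solved in $2^{O(k)}|\varphi|^{O(1)}$ time and polynomial space. The same holds for toll instances. Under the conjecture of Pilipczuk and Wrochna, no such algorithm exists.*

(3) *Under the primal pathwidth SETH, toll instances cannot be solved in $T^{1-\varepsilon}|I|^{O(1)}$ time for any $\varepsilon>0$.*

**Proof.** Apply Theorem 4.1 with all weights and $\omega_0$ equal to zero. Then $\Omega=1$ and $|I|TC\le2^{O(k)}|\varphi|^{O(1)}$. Substituting the bound on $T$ proves (1), (3) and the "only if" part of (2), already for toll instances.

For the "if" part, apply Lemma 5.1. We may assume $|\omega_0|\le\sum_X|\omega(X)|+1$, so that $\Omega\le(|I|TC)^{O(1)}$. We eliminate the weights by carrying their running total in $O(\log\Omega)$ additional variables per bag. For each variable, duplicate a bag containing it. Put into the copy an adder with $O(\log\Omega)$ gates, encoded in 3-CNF, which adds the weight of the variable if it is true. A final circuit compares the total with $\omega_0$. The resulting SAT instance has polynomial size and bags of size $O(\log(|I|TC))$. The assumed algorithm solves it within the required bounds.

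The last assertion of (2) follows from the result of [14] recalled in Section 2. □

Finally, the coefficient of $k$ in Theorem 4.1 is best possible under the primal pathwidth SETH. A reduction with $T\le2^{(1-\varepsilon)k}|\varphi|^{O(1)}$, followed by Lemma 3.1, would refute that hypothesis.

## 6. Conclusion

We examined how far the pseudo-polynomial time algorithm for optimal start times with integer data can be improved. Its running time can be reduced to $O(nT)$ for cost functions with a bounded number of pieces, and this is essentially optimal under SETH. Its space requirement is tied to that of dynamic programming on path decompositions, because tolls and weighted soft due dates turn almost all of the $\log_2T$ bits of a start time into a rewritable memory. Under the conjecture of Pilipczuk and Wrochna, this separates OSTP from the knapsack problem.

The reduction uses tardiness weights $\alpha_h$ that differ between customers and can be as large as a power of $T$. It does not cover instances in which all weights equal one.

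## Appendix A. Proof of Lemma 5.1

It suffices to consider integer schedules. Restrict every finite piece of every cost function to its integer points in $[0,T]$, and discard the empty ones. Let $\beta=\lceil\log_2(T+1)\rceil$ and $t_h=s_h-s_{h-1}$. Introduce Boolean variables $s_{h,0},\ldots,s_{h,\beta-1}$ for the bits of $s_h$, least significant first.

For $1\le h\le n$ and $0\le i\le\beta$, introduce a group $Q_{h,i}$ of $O(\log\Delta)$ variables. It records:

- a piece of $p_h$ and a piece of $q_h$;
- the carry into position $i$ in the addition $s_h=s_{h-1}+t_h$;
- the results of comparing the lowest $i$ bits of $s_h$ with those of the two ends of the first piece, and likewise for $t_h$ and the second piece.

For $0\le i<\beta$, impose one constraint on $Q_{h,i}$, $Q_{h,i+1}$, $s_{h-1,i}$ and $s_{h,i}$. These variables determine bit $i$ of $t_h$, which we denote by $t_{h,i}$. The constraint requires that the two groups name the same pieces, and that the carry and the comparisons are updated correctly. For $i=0$, it also requires the correct initial values. For $i=\beta-1$, it requires that the final carry is zero and that $s_h$ and $t_h$ lie in their pieces. For $h=1$, it requires $s_{0,i}=0$.

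If the chosen pieces have slopes $\sigma_p$ and $\sigma_q$, give the constraint the cost $2^i(\sigma_ps_{h,i}+\sigma_qt_{h,i})$, plus the two intercepts when $i=0$. Each such cost has absolute value $O(CT)$. Assignments satisfying all constraints describe exactly the integer schedules of finite cost, and their total cost is the objective in (1).

Each constraint has $\nu=O(\log\Delta)$ variables. For each of its $2^\nu=\Delta^{O(1)}$ patterns, define an indicator variable by a chain of binary AND gates encoded in 3-CNF. If the pattern is forbidden, force the indicator to be false. Otherwise, give it the cost of the pattern as its weight. All other variables have weight zero.

Process the pairs $(h,i)$ in lexicographic order. For the pair $(h,i)$, keep in the bag the bits $s_{h,0},\ldots,s_{h,i}$ and $s_{h-1,i},\ldots,s_{h-1,\beta-1}$ and the two groups. Traverse the AND chains one after another, keeping two consecutive gate variables at a time. This is a path decomposition with bags of size $\beta+O(\log\Delta)$. □
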